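\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mubar}{\bar{\mu}}
\newcommand{\Dbar}{\bar{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Near-Optimal Regret for Decision Switches\\ in Decentralized Heterogeneous Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $N$ agents plays a $K$-armed bandit for $T$ rounds. Local reward means differ across agents and may change in every round, while the arm with the best network-average mean changes $S$ times. We introduce Diluted-Audit Elimination (DAE) and prove that, with high probability, its dynamic regret is $\widetilde O(\sqrt{NK(S+1)T}+Nd(S+1))$, where $d$ is the \emph{mean} communication latency. DAE needs no knowledge of $S$, no positive gap and no spacing between switches. With one optional parameter, its guarantee is, up to logarithms, at least as good as that of Peng's DRFC algorithm on every instance and for every tuning of DRFC. In the leading term it saves a factor of at least $\sqrt{ND}$, where $D$ is the flooding time. Our lower bounds determine, up to logarithms, the cost of monitoring and the minimax regret at each flooding time. When pulls are scored by network-average means, they also determine the minimax regret on every connected graph. It depends on the graph only through its average distance.
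\end{abstract}

\section{Introduction}

A service deployed in many regions may have to find the action that is best for its whole population. Each region observes only its own users, tastes drift, and reports take time to cross the network. Most of the drift leaves the best common action unchanged, and a good learner should not pay for it.

\citet{peng2026} formalized this problem and proposed Decision-Relevant Fresh Comparison (DRFC), which scans all arms every $M$ rounds. Suppose that the best common arm switches $S$ times, cutting the horizon into regimes of lengths $L_0,\dots,L_S$. Theorem~1 of that paper bounds the regret by $\widetilde O(U_{\rm DRFC})$, where
\begin{equation}\label{eq:drfc}
U_{\rm DRFC}=\frac{NK(h+D)T}{M}+\sum_{r=0}^{S}\Bigl(1+\frac{L_r}{M}\Bigr)\mathcal C_r+NS\,(M+H_{\rm scan}+D).
\end{equation}
Here $h\ge1$ is a block size, $D$ is the flooding time, and $H_{\rm scan}$ is a scan length calibrated to the gaps. The quantity $\mathcal C_r$ sums, over the suboptimal arms of regime $r$, the largest gap divided by the square of the smallest gap. Every regime must last at least $M+2H_{\rm scan}+D$ rounds.

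This bound does not count local changes, but it is far from optimal. For every $M$, its first and last terms add up to at least $2\sqrt{N(h+D)}\,\sqrt{NKST}$. It diverges as a gap closes, and it charges every agent for the slowest route in the network. We show that all three losses can be avoided.

\paragraph{A broom illustration.}
Attach a path of $\sqrt N$ agents to a clique containing all the others, and take $K=2$ and $S\ge1$. The flooding time is $\sqrt N$, so \eqref{eq:drfc} is at least $N^{5/4}\sqrt{ST}$. The average distance, however, is at most $3$. The remote agents are too few to move the network average quickly, and too few to lose much while they wait for news. Our bound on this graph is $\widetilde O(\sqrt{NST}+NS)$, as on the complete graph.

\paragraph{Contributions.}
\textbf{(1) A gap-free bound with additive latency.}
DAE has regret $\widetilde O(\sum_r\sqrt{NKL_r}+Nd(S+1))$ with high probability (Theorem~\ref{thm:main}). The mean latency $d$ is at most $2D+1$. On a fixed graph it is at most $2\Dbar+1$, where $\Dbar$ is the average distance.
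\par\noindent
\textbf{(2) The cost of monitoring.}
DAE can reduce its monitoring cost on switch-free instances to $KT/M$. In exchange it pays $NM$ once, however many switches occur. This improves \eqref{eq:drfc} for every $M$ (Corollary~\ref{cor:dominate}), and the trade-off is optimal up to logarithms (Theorem~\ref{thm:monitor}). The lower bound of \citet{peng2026} leaves this cost unconstrained.
\par\noindent
\textbf{(3) The cost of communication.}
We determine the minimax regret at each flooding time, and the minimax network-average regret on each connected graph, up to logarithms (Theorem~\ref{thm:comm} and Corollary~\ref{cor:minimax}).
\par\noindent
\textbf{(4) Harmless switches.}
The upper bound persists when brief or shallow changes of the best arm are not counted (Theorem~\ref{thm:drift}).

We first describe the model and the comparison test, then the algorithm, the lower bounds and the extension. Complete proofs are in the supplement.

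\section{Related Work}

\paragraph{Non-stationary bandits.}
For one agent, Exp3.S attains $\widetilde O(\sqrt{K(S+1)T})$ when $S$ is known \citep{auer2002}. \citet{auer2019} adapt to an unknown number of distribution changes by restarting an elimination algorithm and replaying discarded arms at random. \citet{abbasi2023} and \citet{suk2022} adapt, in expectation, to the number of best-arm switches, and the latter count only significant shifts. DAE takes its outline from these works: episodes, random replays, importance-weighted tests of cumulative gaps, and an analysis through the last surviving arm. \citet{zhang2026} recently obtained the same rate for unknown $S$ against arbitrary comparator sequences. His algorithm, like ours, perturbs a main distribution on dyadic intervals. Running it separately at every agent gives expected regret $\widetilde O(N\sqrt{K(S+1)T})$, with no gain from cooperation. Gap-dependent bounds for drifting rewards appear in \citet{allesiardo2017} and \citet{suk2024}. Our monitoring lower bound adapts the hidden-window argument of \citet{garivier2008}.

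\paragraph{Decentralized heterogeneous bandits.}
The closest work is \citet{peng2026}, whose model and regret we use. Its probe-triggered variant removes the term $NSH_{\rm scan}$, but still needs positive gaps and long regimes, and its bound is still at least of order $N\sqrt{KST}$. \citet{zhu2021} study the network-average objective with stationary rewards. For adversarial losses and a fixed comparator, \citet{qiu2026} improve on \citet{yi2023} and obtain group regret $\widetilde O(\sqrt{NKT}+N\gamma^{-1/4}\sqrt T)$ by gossip with spectral gap $\gamma$. There the graph term multiplies $\sqrt T$, whereas ours multiplies the number of switches. \citet{cheng2023} treat identical piecewise-stationary agents, with a bound containing $N\sqrt{KT\log T}$.

\paragraph{Delayed feedback.}
In stationary bandits, delay costs an additive term governed by the number of outstanding observations \citep{joulani2013}. Our latency parameter is a count of that kind. An average network delay also appears in a lower bound of \citet{madhushani2021} for identical stationary agents. The new difficulty here is that tracking an unknown number of switches takes many replays, and delay prolongs every one of them. Our main algorithmic idea is to lower their sampling rate so that their total cost does not depend on the delay.

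\section{Problem Formulation}

\paragraph{Rewards and regret.}
Let $K,T\ge2$. In round $t$, agent $i$ pulls an arm $A_{i,t}$, observes a reward in $[0,1]$, and then exchanges messages with its neighbors in a graph $\mathsf G_t$. We call $x=(i,t)$ a \emph{pull} and write $A_x$ and $X_x$ for its arm and reward.

\begin{assumption}[Oblivious stochastic rewards]\label{ass:rewards}
The means $\mu_{i,a,t}$ are fixed before play. The learner's coins are independent of the reward process. Given the past and all these coins, the rewards observed in round $t$ are independent across agents and have means $\mu_{i,A_{i,t},t}$.
\end{assumption}

Let $\mubar_{a,t}=\frac1N\sum_i\mu_{i,a,t}$ and fix maximizers $a_t^\star\in\arg\max_a\mubar_{a,t}$. Ties are allowed. The maximal intervals on which $a_t^\star$ is constant are the \emph{regimes} $\cR_0,\dots,\cR_S$, of lengths $L_r$. We consider
\[
R_T=\sum_{t,i}\bigl(\mu_{i,a_t^\star,t}-\mu_{i,A_{i,t},t}\bigr),
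\qquad
\bar R_T=\sum_{t,i}\bigl(\mubar_{a_t^\star,t}-\mubar_{A_{i,t},t}\bigr).
\]
The first is the dynamic consensus regret of \citet{peng2026}. The second, the \emph{network-average regret}, is the usual criterion in federated bandits. They agree on \emph{homogeneous} instances, in which all agents have the same means. Our upper bounds hold for both. The letters $c,C$ denote positive absolute constants, and $\widetilde O,\widetilde\Theta$ hide logarithms of $N,K,T$ and $1/\delta$.

\paragraph{Communication.}
One agent acts as a \emph{hub}. At the start of round $t$ it computes a distribution $p_t$ over arms, called a \emph{command}. Commands and rewards are relayed along the edges of the network.

\begin{definition}[Timetable and mean latency]\label{def:latency}
A timetable assigns deterministic rounds $\kappa(x)\le t\le\rho(x)$ to each pull $x=(i,t)$. The arm $A_x$ is drawn independently from $p_{\kappa(x)}$, and $(A_x,X_x)$ reaches the hub by the end of round $\rho(x)$. If $\kappa(x)\le0$, the arm may be drawn from any distribution determined by the past. The pulls \emph{completed} in an interval $I$ are
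\[
\cP(I)=\{x:\kappa(x)\in I,\ \rho(x)\in I\}\subseteq[N]\times I .
\]
The timetable has \emph{mean latency at most $d$} if $N|I|-|\cP(I)|\le N(d-1)$ for every interval $I\subseteq[T]$. We write $Z=Nd$.
\end{definition}

If messages between the hub and agent $i$ take at most $d_i$ rounds, set $\kappa(i,t)=t-d_i$ and $\rho(i,t)=t+d_i$. Agent $i$ then has at most $2d_i$ uncompleted pulls in any interval, so we can take $d=1+\frac2N\sum_id_i$. Two cases matter most.
\begin{itemize}
\item \emph{Flooding time $D$.} \citet{peng2026} assumes that, with high probability, all records reach all agents within $D$ rounds. On that event the network follows a timetable with $d=2D+1$. The failure probability of flooding is simply added to ours.
\item \emph{A fixed connected graph.} Let $\Dbar=N^{-2}\sum_{i,j}\dist(i,j)$. A hub that minimizes the total distance to the other agents gives $d\le2\Dbar+1$.
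\end{itemize}

\section{Comparing Arms with Incomplete Records}

Under heterogeneity, an average over the agents who have already reported is biased toward those near the hub. We therefore estimate \emph{cumulative} gaps
\[
G_{b,a}(I)=N\sum_{t\in I}(\mubar_{b,t}-\mubar_{a,t}).
\]
Omitting a pull changes such a sum by at most one. The bias is thus at most the number of uncompleted pulls, and the hub need not wait for the slowest agent.

Fix $\delta\in(0,1)$. Put $\Lambda=4\ln(KT/\delta)$ and $J=\lfloor\log_2T\rfloor+1$. Then $\Lambda\ge\max\{5,J,1+\log_2K\}$. For $0\le j<J$ define
\begin{equation}\label{eq:params}
\theta(\ell)=\Lambda\sqrt{2NK\ell}+Z,\qquad
\theta_j=\theta(2^j),\qquad
q_j=\frac{\Lambda N2^j}{\theta_j^2}\le\frac1{2K\Lambda}.
\end{equation}
The set of \emph{rates} is $\cQ=\{q_0,\dots,q_{J-1}\}\cup\{1/(2k):k\in[K]\}$.

\paragraph{The test.}
Arms $a,b$ are \emph{$q$-covered} on $I$ if $p_t(a),p_t(b)\ge q$ for all $t\in I$. In that case let
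\[
\hat G_{b,a}(I)=\sum_{x\in\cP(I)}X_x\Bigl(\frac{\1\{A_x=b\}}{p_{\kappa(x)}(b)}-\frac{\1\{A_x=a\}}{p_{\kappa(x)}(a)}\Bigr),
\qquad
\beta(\ell,q)=3\sqrt{\frac{\Lambda N\ell}{q}}+\frac{2\Lambda}{q}+Z .
\]
We say that \emph{$b$ beats $a$ on $I$ at rate $q$} if they are $q$-covered on $I$ and $\hat G_{b,a}(I)>2\beta(|I|,q)$. The hub can decide this as soon as $I$ ends. Write $I^-$ for $I$ without its last round. No arm is beaten on the empty interval.

\begin{lemma}[Comparison with incomplete records]\label{lem:test}
With probability at least $1-2K^3T^3e^{-\Lambda}$, the following hold for every interval $I$, every $q\in\cQ$ and all arms $a,b$ that are $q$-covered on $I$.
\begin{enumerate}
\item[(i)] If $b$ beats $a$ on $I$ at rate $q$, then $G_{b,a}(I)>\beta(|I|,q)$.
\item[(ii)] If $b$ fails to beat $a$ at rate $q$ on at least one of $I$ and $I^-$, then $G_{b,a}(I)\le\min\{N|I|,\,3\beta(|I|,q)\}$.
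\end{enumerate}
\end{lemma}

\section{DAE and Its Regret Guarantee}

\paragraph{Algorithm.}
DAE runs in episodes. An episode starts with all arms as \emph{candidates}, plays mostly the uniform distribution on them, and removes any candidate that is beaten. It ends when none is left.

To notice that a removed arm has become best, DAE runs random \emph{audits}. The \emph{blocks} of an episode starting at $s$ are the intervals $B=[s+k2^j,\,s+(k+1)2^j)$ with $k\ge1$ and \emph{level} $j=j(B)\in\{0,\dots,J-1\}$. Each block is \emph{selected} independently with probability
\begin{equation}\label{eq:pi}
\pi(B)=\min\Bigl\{1,\frac{\theta_j}{\Phi_s(k2^j)}\Bigr\},
\qquad
\Phi_s(\ell)=\Lambda\max\bigl\{\sqrt{NK\ell},\ NM\,\1\{s=1\}\bigr\}.
\end{equation}
A selected block opens one audit for each arm, and the audit moves probability $q_j$ to that arm. The optional parameter $M\ge0$ makes audits rarer in the first episode only.

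\begin{algorithm}[ht]
\caption{Diluted-Audit Elimination (run by the hub)}
\label{alg:dae}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $N,K,T,\delta$, a latency bound $d$, and $M\ge0$. Set $s\leftarrow1$, $\cA\leftarrow[K]$.
\FOR{$t=1,\dots,T$}
\STATE For each selected block $B$ of the current episode that starts at $t$, open the audits $(B,a)$, $a\in[K]$.
\STATE Let $u_t$ be uniform on $\cA$, and issue $p_t=u_t+\sum_{\text{open }(B,a)}q_{j(B)}(\mathbf e_a-u_t)$.
\STATE Receive the records due at the end of round $t$.
\STATE Close each open audit $(B,a)$ such that $t=\max B$ or $a$ is beaten on $[\min B,t]$ at rate $q_{j(B)}$.
\STATE Remove from $\cA$ each arm that is beaten on some $[t',t]\subseteq[s,t]$ at some rate $q\in\cQ$. If $s>1$, use only the rates $q\le1/(2K)$.
\STATE If $\cA=\emptyset$, close all audits and set $s\leftarrow t+1$, $\cA\leftarrow[K]$.
\ENDFOR
\end{algorithmic}
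\end{algorithm}

Here $\mathbf e_a$ is the point mass on $a$. Let $\cA_t$ be the candidate set used to form $p_t$. At most $JK$ audits are open at once, so by \eqref{eq:params} they move at most half of the probability. Hence $p_t$ is a distribution, and
\begin{equation}\label{eq:cover}
p_t(a)\ge\frac1{2|\cA_t|}\ \text{ if }a\in\cA_t,
\qquad
p_t(a)\ge q_{j(B)}\ \text{ if $(B,a)$ is open}.
\end{equation}

\begin{theorem}[Regret of DAE]\label{thm:main}
Let Assumption~\ref{ass:rewards} hold and let the mean latency be at most $d$. For every $M\ge0$, with probability at least $1-\delta$, both $R=R_T$ and $R=\bar R_T$ satisfy the following.
\begin{enumerate}
\item[(a)] On every instance,
\[
R\le C\Lambda^2\Bigl(\sum_{r=0}^{S}\sqrt{NKL_r}+Nd(S+1)+NM\,\1\{S\ge1\}\Bigr).
\]
\item[(b)] If $S=0$, $M>0$, and $\Delta_a=\min_t(\mubar_{a^\star,t}-\mubar_{a,t})>0$ for all $a\ne a^\star$, then also
\[
R\le C\Lambda^2\Bigl(\frac{KT}{M}+\sum_{a\ne a^\star}\frac1{\Delta_a}+Nd\Bigr).
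\]
\end{enumerate}
In particular, $M=0$ gives $R=\widetilde O\bigl(\sqrt{NK(S+1)T}+Nd(S+1)\bigr)$.
\end{theorem}

\paragraph{Proof sketch.}
In each episode we compare the play with an arm $g$ that survives to its last round. An audit of level $j$ is closed once its arm falls $O(\theta_j)$ behind $g$, so it costs $\widetilde O(q_j\theta_j)$. It is opened with probability at most $\theta_j/\Phi_s$. The rate $q_j$ is chosen so that the product $q_j\theta_j^2/\Phi_s$ does not involve the latency, which is the purpose of the dilution. This rate is still high enough to remove $g$ if $g$ falls $18\theta_j$ behind the best arm during the block. So $g$ cannot lose much more than $\Lambda\Phi_s$ on such blocks and survive. Finally, each regime meets at most two episodes. Supplement~A gives the proof.

\begin{corollary}[Comparison with DRFC]\label{cor:dominate}
Under the hypotheses of Theorem~1 of \citet{peng2026}, run DAE with $d=2D+1$ and with the same $M$ as DRFC. Then the bound of Theorem~\ref{thm:main} is $O(\Lambda^2U_{\rm DRFC})$.
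\end{corollary}

\begin{proof}
Those hypotheses give $1\le M\le T$. If $S=0$, use (b), $\sum_a1/\Delta_a\le\mathcal C_0$ and $Nd\le2N(h+D)T/M$. If $S\ge1$, use (a), $Nd(S+1)\le4NS(M+D)$ and
$\sum_r\sqrt{NKL_r}\le\sqrt{2NKST}\le KT/M+NSM$.
\end{proof}

\paragraph{Latency adaptivity.}
The input $d$ can be removed by doubling (supplement~B).

\begin{corollary}[Unknown latency]\label{cor:unknown}
Let the graph sequence be arbitrary but independent of the rewards and of the learner's coins. Fix a hub, flood all commands and records, and let $d$ be the mean latency of the resulting timetable. A variant of DAE that does not know $d$ satisfies Theorem~\ref{thm:main} with an additional factor $O(\log(2d))$.
\end{corollary}

\section{Lower Bounds}

\subsection{Monitoring}

The first result applies even to a centralized learner that knows the gap scale and faces long regimes.

\begin{theorem}[Monitoring lower bound]\label{thm:monitor}
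Let $\Delta\in(0,1/4]$, $S\ge1$ and $T\ge6S$. Consider homogeneous Bernoulli instances whose gaps all lie in $\{\Delta,2\Delta\}$ and whose regimes all last at least $T/(6S)$ rounds. For every algorithm:
\begin{enumerate}
\item[(a)] some such instance with at most $S$ switches has $\E R_T\ge c\min\{NT\Delta,\sqrt{NKST}\}$;
\item[(b)] if $\max\{1,1/(N\Delta)\}\le M\le\Delta T/12$, then either a stationary instance has $\E R_T\ge cKT/M$, or an instance with one switch has $\E R_T\ge cNM$.
\end{enumerate}
\end{theorem}

Part~(a) shows that the leading term of Theorem~\ref{thm:main}(a) is needed at every gap $\Delta\ge\sqrt{KS/(NT)}$. Part~(b) shows that the terms $KT/M$ and $NM$ cannot both be reduced.

\subsection{Communication}

The graph lower bound of \citet{peng2026} is of order $NSD\Delta$ with $\Delta\le1/(8\sqrt{ND})$, and so never exceeds order $S\sqrt{ND}$. The next theorem gives bounds that match the upper bounds.

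\begin{theorem}[Communication lower bound]\label{thm:comm}
Let $S\ge1$, and consider algorithms that know the graph sequence and may send messages of any size.
\begin{enumerate}
\item[(a)] Let $\mathsf G_t$ be complete when $D$ divides $t$ and empty otherwise, so that flooding takes at most $D$ rounds. If $T\ge6S$, every algorithm has a homogeneous instance with at most $S$ switches on which $\E R_T\ge cN\min\{DS,\sqrt{KST},T\}$.
\item[(b)] Let $\mathsf G$ be any fixed connected graph with $N\ge2$ and $T\ge S\operatorname{diam}(\mathsf G)$. Every algorithm has an instance with at most $S$ switches on which $\E\bar R_T\ge cN\Dbar S/\ln N$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Minimax rates]\label{cor:minimax}
Consider independent rewards with at most $S\ge1$ switches, and let $T\ge S\max\{6,K\}$. Over networks with flooding time at most $D$, the minimax value of $\E R_T$ is
\[
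\widetilde\Theta\bigl(\sqrt{NKST}+N\min\{DS,\sqrt{KST}\}\bigr).
\]
On each connected graph with $N\ge2$ and $T\ge S\operatorname{diam}(\mathsf G)$, the minimax value of $\E\bar R_T$ is
\[
\widetilde\Theta\bigl(\sqrt{NKST}+N\Dbar S\bigr).
\]
\end{corollary}

Without knowing $S$, DAE attains the second rate always and the first whenever $DS\le\sqrt{KST}$. In the remaining case, agents that never communicate already attain the first rate. Table~\ref{tab:match} compares the bounds term by term.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Cost & DRFC & DAE & Lower bound\\
\midrule
Leading term, best tuning & $\ge N\sqrt{(h+D)KST}$ & $\sqrt{NKST}$ & Theorem~\ref{thm:monitor}(a)\\
Monitoring when $S=0$ & $(NK(h+D)+\mathcal C_0)T/M$ & $KT/M$ & Theorem~\ref{thm:monitor}(b)\\
Detection when $S\ge1$ & $NS(M+H_{\rm scan})$ & $NM$ & Theorem~\ref{thm:monitor}(b)\\
Propagation & $NDS$ & $NdS$ & Theorem~\ref{thm:comm}\\
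\bottomrule
\end{tabular}
\caption{Terms of the two regret bounds, up to logarithmic factors.}
\label{tab:match}
\end{table}

\section{Extension: Within-Regime Drift}

The proof of Theorem~\ref{thm:main}(a) does not need the comparator to be best in every round.

\begin{definition}[Tolerant partition]\label{def:tolerant}
A deterministic partition of $[T]$ into intervals $\cR_0,\dots,\cR_{S'}$, with an arm $a_r$ for each, is \emph{tolerant} if
$G_{b,a_r}(I)\le\sqrt{NK|I|}+Z$ for every $r$, every arm $b$ and every interval $I\subseteq\cR_r$.
\end{definition}

\begin{theorem}[Regret under drift]\label{thm:drift}
Under the assumptions of Theorem~\ref{thm:main}, fix a tolerant partition, unknown to the learner, and measure both regrets against $a_r$ on $\cR_r$. With probability at least $1-\delta$, DAE with $M=0$ has both regrets at most
\[
C\Lambda^2\Bigl(\sum_{r=0}^{S'}\sqrt{NK|\cR_r|}+Nd(S'+1)\Bigr).
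\]
\end{theorem}

\paragraph{Significant shifts.}
Suppose that $N\sum_{t\in I}(\mubar_{a_t^\star,t}-\mubar_{a_r,t})\le\sqrt{NK|I|}+Z$ for all intervals $I\subseteq\cR_r$. The partition is then tolerant, and taking $I=\cR_r$ shows that the same bound holds against $a_t^\star$. For $N=1$ the significant phases of \citet{suk2022} have this property, so their rate holds with high probability.

\paragraph{Window-stable regimes.}
Suppose that $a_r$ is best on average over every $w$ consecutive rounds of $\cR_r$. An interval consists of such windows and fewer than $w$ further rounds, so $G_{b,a_r}(I)\le Nw$. With input $d+w$ in place of $d$, DAE has regret
$\widetilde O\bigl(\sqrt{NK(S'+1)T}+N(d+w)(S'+1)\bigr)$.
This is the time-average benchmark of Theorem~4 of \citet{peng2026}, with windows measured in rounds. No positive window margin is needed.

\section{Discussion}

Up to logarithms, a heterogeneous network can track its best common arm at the statistical cost of a single learner with $NT$ pulls, plus $Nd$ per regime. Gaps and regime spacing play no part in this rate. For the network-average regret on a fixed graph, the relevant graph parameter is the average distance, which can be far below the diameter.

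With flooding time $D$, the hub is only a convenience. Agents that share a random seed can each run Algorithm~\ref{alg:dae} with $\kappa(i,t)=t$ and $\rho(i,t)=t+D$, and they will compute the same commands. Messages can also be batched. Cut time into batches of $m$ rounds, and give all pulls in a batch $[t_1,t_2]$ the values $\kappa=t_1-D$ and $\rho=t_2+D$. Then $d\le2(D+m)$, and each agent reports one vector of $K$ reward sums per batch. Taking $m=D$ changes our bounds only by a constant factor.

\paragraph{Limitations.}
(i)~The means are oblivious, and the analysis of random audits relies on this. (ii)~Optimality and the comparison with DRFC hold up to logarithmic factors. (iii)~The lower bound on every fixed graph concerns $\bar R_T$. For $R_T$, which lets agents profit from local preferences, we match only the worst network with a given flooding time. (iv)~Agents relay records, as in DRFC; we do not treat protocols restricted to gossip averaging. (v)~The constants are not optimized, and we report no experiments.

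\clearpage
\section*{Supplementary Material}
Section~A proves Lemma~\ref{lem:test} and Theorems~\ref{thm:main} and~\ref{thm:drift}. Section~B removes the knowledge of the latency. Section~C proves the lower bounds and Corollary~\ref{cor:minimax}.

\appendix
\section{Proof Details}

Fix a tolerant partition $(\cR_r,a_r)_{r\le S'}$, and write $a_t^\circ=a_r$ for $t\in\cR_r$. The decision regimes with their best arms form one such partition. To treat the two regrets together, for $x=(i,t)$ let $\nu_{x,a}$ stand either for $\mu_{i,a,t}$ or for $\mubar_{a,t}$. In both cases $\sum_{x\in[N]\times I}(\nu_{x,b}-\nu_{x,a})=G_{b,a}(I)$. Let $p_x$ be the distribution of $A_x$, and define the compensated regret
\[
R^\nu=\sum_{x=(i,t)}\bigl(\nu_{x,a_t^\circ}-\langle p_x,\nu_x\rangle\bigr).
\]
The proof is unchanged if the run stops at a fixed round before the input $T$.

\subsection{Concentration and Boundary Effects}

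We use a standard form of Freedman's inequality \citep[cf.][Theorem~1]{beygelzimer2011}. Let $Y_k\le b$ be martingale differences, let $V$ be the sum of their conditional variances, and fix $\lambda\in(0,1/b]$. Then, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:freedman}
\sum_kY_k\le\lambda V+\Lambda/\lambda .
\end{equation}
Indeed, $e^y\le1+y+y^2$ for $y\le1$ gives $\E\exp(\lambda\sum_kY_k-\lambda^2V)\le1$, and Markov's inequality applies. Two consequences hold with the same probability.
\begin{enumerate}
\item[(F1)] If $V\le v$ surely, then $\sum_kY_k\le2\sqrt{v\Lambda}+b\Lambda$. Take $\lambda=\min\{1/b,\sqrt{\Lambda/v}\}$.
\item[(F2)] A sum of independent variables in $[0,b]$ is at most twice its mean plus $b\Lambda$. Take $\lambda=1/b$.
\end{enumerate}

Draw the block coins in advance, for every possible starting round $s$. Order the pulls by round and then by agent. Let $\mathcal F_x$ be generated by the block coins and by the arms and rewards of all pulls before $x$. Then $p_x$ is $\mathcal F_x$-measurable. By Assumption~\ref{ass:rewards}, $A_x$ has law $p_x$ given $\mathcal F_x$, and $\E[X_x\mid\mathcal F_x,A_x]=\mu_{i,A_x,t}$.

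\begin{proof}[Proof of Lemma~\ref{lem:test}]
Fix $I,a,b,q$. For $x=(i,t)$ in the deterministic set $\cP(I)$, let $Y_x$ be the summand of $\hat G_{b,a}(I)$ minus $\mu_{i,b,t}-\mu_{i,a,t}$ if $p_x(a),p_x(b)\ge q$, and let $Y_x=0$ otherwise. These are martingale differences with $|Y_x|\le2/q$ and conditional variance at most $2/q$. By (F1) for both signs,
\[
\Bigl|\sum_xY_x\Bigr|\le3\sqrt{\Lambda N|I|/q}+2\Lambda/q
\]
except with probability $2e^{-\Lambda}$. We take a union bound over at most $T^2$ intervals, $K^2$ pairs and $K+J\le KT$ rates. At most $Z-N$ pulls of $[N]\times I$ lie outside $\cP(I)$. Hence, whenever the arms are $q$-covered on $I$,
\[
|\hat G_{b,a}(I)-G_{b,a}(I)|\le\beta(|I|,q)-N .
\]
This gives (i). It also gives $G_{b,a}\le3\beta-N$ on any covered interval on which $b$ does not beat $a$. One more round adds at most $N$ to $G_{b,a}$, and $\beta$ increases with the length. Together with $G_{b,a}(I)\le N|I|$, this proves (ii).
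\end{proof}

Regret is incurred when a command is executed, which may be long after it was issued. We therefore also need the gap over all pulls that follow the commands of $I$,
\[
G^\nu_{b,a}(I)=\sum_{x:\,\kappa(x)\in I}(\nu_{x,b}-\nu_{x,a}).
\]

\begin{lemma}[Boundary effect]\label{lem:boundary}
For every interval $I\subseteq[T]$, $|G^\nu_{b,a}(I)-G_{b,a}(I)|\le2Z$.
\end{lemma}

\begin{proof}
We compare the sets $\{x:\kappa(x)\in I\}$ and $[N]\times I$. A pull only in the second set is not in $\cP(I)$, so there are at most $Z$ of these. A pull only in the first set occurs during $I'=(\max I,T]$ and is not in $\cP(I')$, so there are at most $Z$ of these too.
\end{proof}

We record two numerical facts:
\begin{equation}\label{eq:numerics}
\min\bigl\{N\ell,\,3\beta(\ell,\tfrac1{2K})\bigr\}+2Z\le6\theta(\ell),
\qquad
\min\bigl\{N2^j,\,3\beta(2^j,q_j)\bigr\}\le18\theta_j .
\end{equation}
For the first, $3\beta=9\sqrt{2\Lambda NK\ell}+12\Lambda K+3Z$ and $\min\{N\ell,12\Lambda K\}\le\sqrt{12\Lambda NK\ell}$. So the left side is at most $17\sqrt{\Lambda NK\ell}+5Z$, and $\Lambda\ge5$ suffices. The second is clear if $N2^j<\theta_j$. Otherwise $\beta(2^j,q_j)=3\theta_j+2\theta_j^2/(N2^j)+Z\le6\theta_j$.

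\subsection{Uniform Good Event}

Give each block of level $j$ the \emph{price}
\[
c_j=10\Lambda Kq_j\theta_j=10\Lambda^2NK2^j/\theta_j .
\]
For an interval $E=[s,s']$ and an arm $g$, call a block $B$ defined from the start $s$ a \emph{witness} for $(E,g)$ if, for some $r$,
\[
B\subseteq(s,s')\cap\cR_r\qquad\text{and}\qquad G_{a_r,g}(B)>18\theta_{j(B)} .
\]
For fixed $(E,g)$ the set of witnesses is deterministic. The good event consists of Lemma~\ref{lem:test} and the following statements, for all intervals $E=[s,s']\subseteq[T]$, all arms $g$ and both choices of $\nu$.
\begin{enumerate}
\item[(E1)] The selected blocks defined from $s$ that begin in $E$ have total price at most $50\Lambda^2\sqrt{NK|E|}$.
\item[(E2)] Either some witness for $(E,g)$ is selected, or $\sum_{\text{witnesses }B}\theta_{j(B)}\le\Lambda\Phi_s(|E|)$.
\item[(E3)] The realized regret is at most $R^\nu+2\sqrt{\Lambda NT}+\Lambda$.
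\end{enumerate}

Each instance of these statements fails with probability at most $e^{-\Lambda}$.

For (E1), a block that begins in $E$ has $k2^j\le|E|$. Its price is at most $10\Lambda\sqrt{NK|E|}$, and $\pi(B)c_j\le10\Lambda\sqrt{NK2^j/k}$. Summing over $k\le|E|/2^j$ and over at most $\Lambda$ levels bounds the expected total by $20\Lambda^2\sqrt{NK|E|}$. Now apply (F2).

For (E2), suppose that the sum exceeds $\Lambda\Phi_s(|E|)$. Since $\Phi_s$ is nondecreasing, either some witness has $\pi(B)=1$, or the probabilities $\pi(B)$ of the witnesses sum to more than $\Lambda$. So the probability that none is selected is at most $e^{-\Lambda}$.

For (E3), apply (F1) to $Y_x=\langle p_x,\nu_x\rangle-\nu_{x,A_x}\le1$.

The proof of part~(b) adds three more events of failure probability $e^{-\Lambda}$. The total failure probability is at most
\[
(2K^3T^3+T^2+KT^2+5)e^{-\Lambda}\le3K^3T^3e^{-\Lambda}\le\delta .
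\]
We work on the good event from now on. Since it covers all $(E,g)$, we may choose these according to the run. For $q\le1/(2K)$ we have $\beta(\ell,q)\ge\sqrt{NK\ell}+Z$, so Lemma~\ref{lem:test}(i) and tolerance give
\begin{equation}\label{eq:safe}
\text{$a_r$ is never beaten on a subinterval of $\cR_r$ at a rate $q\le1/(2K)$.}
\end{equation}

\subsection{Regret in One Episode}

Fix an episode $E=[s,s']$ and an arm $g\in\cA_{s'}$. Thus $g$ is a candidate throughout $E$. For an interval $I\subseteq E$, let
\[
U(I)=\sum_{x:\,\kappa(x)\in I}\bigl(\nu_{x,g}-\langle u_{\kappa(x)},\nu_x\rangle\bigr).
\]
If an audit $(B,a)$ enters the commands of exactly the rounds in $I$, define its \emph{cost} as $q_{j(B)}(G^\nu_{g,a}(I)-U(I))$. The formula for $p_t$ gives the identity
\[
\sum_{x:\,\kappa(x)\in E}\bigl(\nu_{x,g}-\langle p_x,\nu_x\rangle\bigr)=U(E)+\sum_{\text{audits of }E}\text{cost}.
\]
Also $\sum_{x\in[N]\times E}\nu_{x,g}\le\sum_{x:\,\kappa(x)\in E}\nu_{x,g}+Z$, by Definition~\ref{def:latency}. Sum over the episodes, each with its own $g$, and drop the nonnegative rewards of pulls with $\kappa(x)\le0$. This yields
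\begin{equation}\label{eq:decomp}
R^\nu\le\sum_E\Bigl(\sum_rG_{a_r,g}(E\cap\cR_r)+Z+U(E)+\sum_{\text{audits of }E}\text{cost}\Bigr).
\end{equation}

\begin{lemma}[Candidates]\label{lem:candidates}
For each interval $I\subseteq E$, $U(I)$ is a nonnegative combination of terms $G^\nu_{g,a}(I')$, where $I'\subseteq I$ is an interval throughout which $a$ is a candidate. The weights of arm $a$ sum to $\max_{t\in I}u_t(a)$, and all weights sum to at most $\Lambda$. Moreover, $|U(I)|\le6\Lambda\theta(|I|)$.
\end{lemma}

\begin{proof}
We have $U(I)=\sum_a\sum_{t\in I}u_t(a)G^\nu_{g,a}(\{t\})$. Arm $a$ is a candidate on a prefix of $I$, and there $u_t(a)=1/|\cA_t|$ is nondecreasing. So $t\mapsto u_t(a)$ is a nonnegative combination of indicators of suffixes of this prefix, with total weight $\max_{t\in I}u_t(a)$. Order the arms by decreasing time spent as a candidate in $E$. The $k$th arm always has $u_t(a)\le1/k$, so the total weight is at most $1+\ln K\le\Lambda$.

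On each $I'$, both $a$ and $g$ are candidates. They are $1/(2K)$-covered by \eqref{eq:cover}, and neither beats the other on $(I')^-$ at that rate, since the loser would have been removed. Lemma~\ref{lem:test}(ii) in both directions, Lemma~\ref{lem:boundary} and \eqref{eq:numerics} give $|G^\nu_{g,a}(I')|\le6\theta(|I|)$.
\end{proof}

\begin{lemma}[Audits]\label{lem:audits}
The audits of a selected block of level $j$ cost at most $c_j$ in total. Consequently all audits of $E$ cost at most $50\Lambda^2\sqrt{NK|E|}$.
\end{lemma}

\begin{proof}
Let $(B,a)$ be open in the rounds $I$, a prefix of $B$ contained in $E$. By \eqref{eq:cover}, $a$ and $g$ are $q_j$-covered on $I$. The audit was not closed earlier, so $g$ does not beat $a$ on $I^-$ at rate $q_j$. Lemma~\ref{lem:test}(ii), \eqref{eq:numerics} and Lemma~\ref{lem:boundary} give $G^\nu_{g,a}(I)\le20\theta_j$. By Lemma~\ref{lem:candidates}, the cost is at most $q_j(20+6\Lambda)\theta_j\le10\Lambda q_j\theta_j$. Sum over the $K$ arms and apply (E1).
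\end{proof}

\begin{lemma}[Undetected switches]\label{lem:missed}
We have
\[
\sum_rG_{a_r,g}(E\cap\cR_r)\le36\Lambda\Phi_s(|E|)+C\Lambda\sum_{r:\,E\cap\cR_r\ne\emptyset}\Bigl(\sqrt{NK|E\cap\cR_r|}+Z\Bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: no witness is selected.}
Suppose that a witness $B\subseteq(s,s')\cap\cR_r$ of level $j$ is selected. By \eqref{eq:safe}, the audit $(B,a_r)$ stays open throughout $B$. So $a_r$ and $g$ are $q_j$-covered on $B$. Since $G_{a_r,g}(B)>18\theta_j$, Lemma~\ref{lem:test}(ii) and \eqref{eq:numerics} show that $a_r$ beats $g$ on $B$ at rate $q_j$. Then $g$ is removed in round $\max B<s'$, a contradiction. By (E2), the values $\theta_{j(B)}$ of all witnesses sum to at most $\Lambda\Phi_s(|E|)$.

\emph{Step 2: witnesses account for the gap.}
We claim that every block $B\subseteq(s,s')\cap\cR_r$ satisfies
\[
G_{a_r,g}(B)\le18\theta_{j(B)}+36\sum_{\text{witnesses }B'\subseteq B}\theta_{j(B')} .
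\]
This is immediate if $B$ is not a witness. A block of level $0$ is never a witness, because its gap is at most $N\le\theta_0$. If $B$ is a witness of level $j\ge1$, its two halves are blocks, and we apply the claim to them by induction. Their leading terms add up to $36\theta_{j-1}$, which is covered by the term $B'=B$.

\emph{Step 3: summation.}
The interval $(s,s')\cap\cR_r$ is the disjoint union of its maximal blocks, with at most two of each level. If its length is $\ell$, their leading terms sum to at most $36\sum_{2^j\le\ell}\theta_j\le C\Lambda(\sqrt{NK\ell}+Z)$. Each witness is counted once. Finally, the rounds $s$ and $s'$ contribute at most $2N\le2Z$.
\end{proof}

\subsection{Dynamic Regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:drift}]
Each $\cR_r$ meets at most two episodes. Otherwise some episode other than the first would start and finish inside $\cR_r$, and so would remove $a_r$, contrary to \eqref{eq:safe}. There are therefore at most $2(S'+1)$ nonempty sets $E\cap\cR_r$, and at most that many episodes. Moreover,
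\[
\sum_E\sqrt{|E|}\le\sum_{E,r}\sqrt{|E\cap\cR_r|}\le\sum_r\sqrt{2|\cR_r|}.
\]
Insert Lemmas~\ref{lem:candidates}--\ref{lem:missed} into \eqref{eq:decomp}. Only the first episode has $M$ in $\Phi_s$, so
\[
R^\nu\le C\Lambda^2\Bigl(\sum_r\sqrt{NK|\cR_r|}+Z(S'+1)+NM\Bigr).
\]
The deviation in (E3) is absorbed by the first term. Taking $M=0$ proves Theorem~\ref{thm:drift}. Taking the decision regimes proves Theorem~\ref{thm:main}(a) for $S\ge1$.

If $S=0$, then $G_{b,a^\star}(I)\le0$ for all $b$ and $I$. By Lemma~\ref{lem:test}(i), $a^\star$ is never beaten at any rate. There is one episode, and we choose $g=a^\star$. The first term in \eqref{eq:decomp} vanishes, and it was the only source of $NM$.
\end{proof}

\subsection{Instances Without a Switch}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
As just shown, $E=[T]$ and we may take $g=a^\star$. Let $H=\sum_{a\ne a^\star}1/\Delta_a$.

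\emph{Step 1: a gap-dependent comparison.}
Suppose that $a\neq a^\star$, that the two arms are $q$-covered on $I$, and that $a^\star$ does not beat $a$ on $I^-$ at rate $q\in\cQ$. Put $G=G_{a^\star,a}(I)$ and $y=\Lambda/(q\Delta_a)$. Since $N|I|\le G/\Delta_a$, Lemma~\ref{lem:test}(ii) gives
\[
G\le9\sqrt{Gy}+6y+3Z\le\tfrac12G+\tfrac{93}2y+3Z .
\]
With Lemma~\ref{lem:boundary} we obtain
\begin{equation}\label{eq:gapdep}
q\,G^\nu_{a^\star,a}(I)\le93\Lambda/\Delta_a+8qZ .
\end{equation}

\emph{Step 2: candidates.}
Cut $[T]$ into consecutive stretches, where a stretch that begins with $k$ candidates continues while more than $k/2$ remain. There are at most $1+\log_2K\le\Lambda$ stretches. In such a stretch, candidates are covered at the rate $q=1/(2k)$, which the first episode tests, and $u_t(a)\le4q$. The representation in Lemma~\ref{lem:candidates} and \eqref{eq:gapdep} bound $U$ on the stretch by $372\Lambda H+16Z$. Hence $U([T])\le372\Lambda^2H+16\Lambda Z$.

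\emph{Step 3: audits.}
By Lemma~\ref{lem:boundary}, $G^\nu_{a^\star,a}(I')\ge-2Z$ for all $a$ and $I'$. Lemma~\ref{lem:candidates} then gives $-U(I)\le2\Lambda Z$. By \eqref{eq:gapdep} and $Kq_j\le1/(2\Lambda)$, the audits of one block cost at most
\[
93\Lambda H+Kq_j(8+2\Lambda)Z\le93\Lambda H+2Z=:c_\ast .
\]
With Lemma~\ref{lem:audits}, they cost at most the deterministic amount $\min\{c_j,c_\ast\}$. At most $T/2^j$ blocks of level $j$ begin in $[T]$, and \eqref{eq:pi} gives $\pi(B)c_j\le10\Lambda K2^j/M$. So the sum of $\min\{c_j,c_\ast\}$ over the selected blocks has mean at most $10\Lambda^2KT/M$. By (F2), it is at most $20\Lambda^2KT/M+\Lambda c_\ast$. This is the first additional event. Now \eqref{eq:decomp} gives, for both choices of $\nu$,
\[
R^\nu\le C\Lambda^2(KT/M+H+Z).
\]

\emph{Step 4: realized regret.}
Let $\Delta_{\min}=\min_{a\neq a^\star}\Delta_a$. The difference $Y_x=\langle p_x,\nu_x\rangle-\nu_{x,A_x}$ has conditional variance at most $1-p_x(a^\star)$. These variances sum to at most $R^{\mubar}/\Delta_{\min}$, where $R^{\mubar}$ is the compensated network-average regret. Apply \eqref{eq:freedman} with $\lambda=\Delta_{\min}$ for each choice of $\nu$; these are the other two additional events. The realized regret is at most $R^\nu+R^{\mubar}+\Lambda/\Delta_{\min}$, and $1/\Delta_{\min}\le H$.
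\end{proof}

\section{Removing Prior Knowledge of the Latency}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
Condition on the graph sequence. Each agent uses the newest command it holds and attaches the index of that command to its record. This defines a deterministic timetable, with $\rho(x)=\infty$ if the record never arrives. At the end of round $t$ the hub knows
\[
d_t=1+\max_{I\subseteq[t]}\bigl(|I|-|\cP(I)|/N\bigr),\qquad d_0=1,
\]
where the maximum is over intervals. Extending an interval by one round cannot shrink $\cP(I)$, so $d_{t-1}\le d_t\le d_{t-1}+1$. Also $d_T=d$.

In round $t$ let $\hat d_t$ be the least power of two that is at least $d_{t-1}+1$. Then $d_t\le\hat d_t\le4d$. In round $1$, and whenever $\hat d_t$ changes, start a new run of DAE with inputs $\hat d_t$ and $\delta/T$. There are at most $\log_2(4d)$ runs, with deterministic endpoints. Within each run the input is a valid latency bound. Pulls that still follow a command from an earlier run fall under the case $\kappa(x)\le0$ of Definition~\ref{def:latency}. So Theorem~\ref{thm:main} applies to each run, with $\Lambda$ at most doubled. Restricting to a run does not increase $S$, $\sum_r\sqrt{L_r}$ or $\sum_a1/\Delta_a$. Take a union bound and sum over the runs.
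\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Hiding a Switch}

Fix an algorithm, $\Delta\le1/4$, and a homogeneous Bernoulli instance defined up to some round. Let $a_0$ be its current best arm, or arm $1$ at the start. Let $\mathbb P$ continue the instance by a segment in which $a_0$ has mean $1/2$ and every other arm has mean $1/2-\Delta$.

Suppose that the segment contains $W\ge1$ disjoint windows of $\ell$ rounds. Suppose also that the agents form groups of size $n\in\{1,N\}$, and that no message passes between groups from the first pull of a window to its last. For an arm $a\ne a_0$ and a window $w$, let $\mathbb Q_{a,w}$ be the continuation that raises the mean of $a$ to $1/2+\Delta$ from the start of $w$ to the end of the segment.

\begin{lemma}[Monitoring dichotomy]\label{lem:dichotomy}
Either the expected regret in the segment under $\mathbb P$ is at least
\[
(K-1)W\min\Bigl\{\frac{N\ell\Delta}4,\frac N{72n\Delta}\Bigr\},
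\]
or the expected regret in the segment under some $\mathbb Q_{a,w}$ is at least $N\ell\Delta/2$.
\end{lemma}

\begin{proof}
If the first statement fails, there is a pair $(a,w)$ for which the $\mathbb P$-expected number $y$ of pulls of $a$ in $w$ is at most $\min\{N\ell/4,N/(72n\Delta^2)\}$. Let $y_k$ be the share of group $k$. The actions of that group in $w$ are functions of the learner's coins, the whole history before $w$, and the group's own rewards in $w$. By the chain rule, the Kullback--Leibler divergence between the laws of these data under $\mathbb P$ and $\mathbb Q_{a,w}$ is
\[
y_k\cdot2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le9\Delta^2y_k .
\]
The group makes $n\ell$ pulls in $w$. By the Pinsker and Cauchy--Schwarz inequalities, the $\mathbb Q_{a,w}$-expected number of pulls of $a$ in $w$ is at most
\[
y+\sum_kn\ell\sqrt{9\Delta^2y_k/2}\le y+N\ell\sqrt{\frac{9\Delta^2ny}{2N}}\le\frac{N\ell}2 .
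\]
Every other pull in $w$ costs at least $\Delta$, and no pull has negative regret.
\end{proof}

\paragraph{Concatenation.}
For $T\ge6S$ put $L=\lfloor T/(3S)\rfloor\ge\max\{2,T/(6S)\}$. We build $S$ segments of $3L$ rounds one after another, placing all windows in the middle third of each. In each segment we choose a continuation for which the corresponding bound of the lemma holds. Leftover rounds keep the last means. The choices depend on the law of the algorithm and not on its run, so the instance is oblivious. It has at most $S$ switches, its gaps lie in $\{\Delta,2\Delta\}$, and its regimes last at least $L$ rounds.

\begin{proof}[Proof of Theorem~\ref{thm:monitor}]
Take $n=N$, which places no restriction on communication. For $\ell\le L$ the middle third holds $W\ge L/(2\ell)$ windows.

(a) Let $\ell_0=\sqrt{KL/N}/\Delta$. If $\ell_0\ge1$, take $\ell=\min\{L,\lfloor\ell_0\rfloor\}$. Since $\ell\le\ell_0$,
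\[
\frac{(K-1)W}{72\Delta}\ge\frac{KL}{288\,\ell\Delta}\ge\frac{N\ell\Delta}{288}.
\]
So in either case of Lemma~\ref{lem:dichotomy} the segment costs at least $N\ell\Delta/288\ge c\min\{NL\Delta,\sqrt{NKL}\}$.

If $\ell_0<1$, compare $\mathbb P$ with a continuation that switches in the first round of the middle third. The actions in that round have the same law under both. Each of them costs at least $\Delta$ under one of the two. So one continuation has expected regret at least $N\Delta/2\ge\sqrt{NKL}/2$, and we choose it. In both cases, summing over the $S$ segments proves (a).

(b) Use one segment, so that $L\ge T/6$, and take $\ell=\lceil M/\Delta\rceil\le2M/\Delta\le L$. Then $W\ge T\Delta/(24M)$ and $N\ell\Delta/4\ge NM/4\ge1/(72\Delta)$. The first case of the lemma gives regret at least $KT/(3456M)$ on a stationary instance. The second gives at least $NM/2$ on an instance with one switch.
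\end{proof}

\subsection{Communication Delay}

\begin{proof}[Proof of Theorem~\ref{thm:comm}(a)]
Use the concatenation with $n=1$, $\Delta=1/4$ and
\[
\ell=\min\bigl\{\lceil D/2\rceil,\lfloor L/2\rfloor,\lfloor\sqrt{KL}\rfloor\bigr\}\ge1 .
\]
The middle third holds at least $L/(4\ell)$ disjoint pairs of adjacent windows. Call a window silent if no exchange occurs between its first and last pulls. If neither window of a pair were silent, two exchanges would be at most $2\ell-2<D$ rounds apart. So there are $W\ge L/(4\ell)$ silent windows. The first case of Lemma~\ref{lem:dichotomy} gives at least $(K-1)WN/18\ge NKL/(144\ell)\ge N\ell/144$, and the second gives $N\ell/8$. The total is at least $SN\ell/144\ge cN\min\{DS,T,\sqrt{KST}\}$.
\end{proof}

For part~(b) we use Bourgain's embedding theorem in its random-subset form \citep{bourgain1985,linial1995}. \emph{There is an absolute $c>0$ such that every metric space on $N\ge2$ points has a random nonempty subset $F$ with $\E|\dist(i,F)-\dist(j,F)|\ge c\dist(i,j)/\ln N$ for all $i,j$.}

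\begin{proof}[Proof of Theorem~\ref{thm:comm}(b)]
Summing over pairs, we find a nonempty set $F$ for which $f(i)=\dist(i,F)$ satisfies
\[
\sum_{i,j}|f(i)-f(j)|\ge cN^2\Dbar/\ln N .
\]
We let a change spread out from $F$ at the speed of the messages, so that no agent is warned ahead of it.

Cut the horizon into $S$ segments of at least $\operatorname{diam}(\mathsf G)$ rounds. For each segment draw $b$ uniformly from $\{1,2\}$, independently of everything else. In round $\tau=0,1,\dots$ of the segment, arm $a$ gives agent $j$ the deterministic reward $\1\{a=b,\ \tau\ge f(j)\}$. Since $f=0$ on $F$, arm $b$ is the unique best common arm throughout the segment. Every other arm has gap $|\{j:f(j)\le\tau\}|/N$.

If $\tau<f(i)$, the information held by agent $i$ at the start of round $\tau$ does not depend on $b$. This is clear for $\tau=0$. For larger $\tau$, each agent $j$ equal or adjacent to $i$ has $\tau-1<f(j)$. Its reward in round $\tau-1$ was therefore zero, and by induction its earlier information did not depend on $b$.

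So in every round $\tau<f(i)$, agent $i$ misses $b$ with probability at least $1/2$. All these rounds lie in the segment. Its expected contribution to $\bar R_T$ is at least
\[
\frac1{2N}\sum_{i,j}\bigl|\{\tau:f(j)\le\tau<f(i)\}\bigr|
=\frac1{4N}\sum_{i,j}|f(i)-f(j)|\ge\frac{cN\Dbar}{4\ln N}.
\]
Sum over the segments. Some fixed choice of the arms $b$ attains at least the average.
\end{proof}

\subsection{Minimax Rates}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Since $T\ge KS$, we have $\sqrt{KST}\le T$. The lower bounds follow from Theorem~\ref{thm:monitor}(a) with $\Delta=1/4$ and from Theorem~\ref{thm:comm}, because a maximum of two terms is at least half their sum. For the upper bounds, apply Theorem~\ref{thm:main}(a) with $M=0$, $\delta=1/T$, and $d=2D+1$ or $d=2\Dbar+1$. The failure event contributes at most $N$ to the expectation.

It remains to attain $\widetilde O(N\sqrt{KST})$ for $R_T$. When tuned for $S$, Exp3.S has expected regret $O(\sqrt{K(S+1)T\ln(KT)})$ on every reward table in $[0,1]$, against every fixed arm sequence with at most $S$ switches \citep[Section~8]{auer2002}. Let each agent run it on its own rewards. Condition on the reward table, compare with $(a_t^\star)$, and sum over the agents.
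\end{proof}

\end{document}
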